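# ON THE NUMBER OF LOCAL SOLUTIONS UNDER SEVERAL BUDGET CONSTRAINTS WITH ECONOMIES OF SCALE

Claude

*Autonomous unpublished manuscript*

## SUMMARY

This paper counts the strict local solutions of a linear program to which $k$ budget constraints with concave costs are added. The greatest possible number is found exactly when the $n$ activities have positive returns and nondecreasing costs, and are otherwise limited only by lower and upper bounds. It is $\binom{n+k-1}{k}$ if no upper bound can be reached. For any nondegenerate polytope, with an objective constant on no edge, the greatest number is found within a factor of $k$, and hence exactly for one budget. All the constructions use separable, increasing, strictly concave costs. An example with ten local solutions is given.

## 1. INTRODUCTION

We consider the problem

$$\text{(C}_k\text{)}\qquad \max\ cx\quad\text{subject to:}\quad x\in P,\qquad g_i(x)\le 0,\quad i=1,\dots,k,$$

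where $P\subset[0,U]^n$ is a polytope and each $g_i$ is concave and continuously differentiable on $[0,U]^n$. We call $g_i$ a *budget with economies of scale* if

$$g_i(x)=\sum_{l=1}^n f_{il}(x_l)-B_i,\qquad f_{il}(0)=0,\quad f_{il}'>0,\quad f_{il}''<0 .$$

A feasible $x$ is a *strict local solution* if $cy<cx$ for every other feasible $y$ near $x$.

Hillestad (4) showed that for $k=1$ it suffices to search the edges of $P$, and that an edge on which the objective varies supplies at most one local extreme point together with the budget. Hillestad and Jacobsen (6) developed this edge property. For several constraints, Ueing (10) and Hillestad and Jacobsen (5) reduce the problem to finitely many subproblems, one for each choice of active constraints. Bunin (3) builds on this enumeration. Their reasoning allows $\binom kj$ strict local solutions inside a face of dimension $j$. Moré and Vavasis (8) study the local solutions of the related concave knapsack problem. We know of no earlier work which determines how many of these candidates can be local solutions at the same time under economies of scale.

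We show that $\binom kj$ can be lowered to $\binom{k-1}{j-1}$ whenever the constraints which can be violated on the face can be violated together. This always holds for nondecreasing costs on a box. We then construct budgets with economies of scale which attain the lowered bound on many faces at once. For $P=[0,1]^n$, $c>0$ and nondecreasing $g_i$, the resulting exact maximum is

$$L(n,k)=\sum_{0\le a<n/2}\binom na\left[\binom{n-a+k-1}{k}-\binom{a+k-1}{k}\right].\tag{1.1}$$

If no upper bound can be reached, the exact maximum is $\binom{n+k-1}{k}$, compared with $\binom{n+k}{k}$ choices of active constraints. For fixed $n$ its order is thus $k^{n-1}$ instead of $k^n$. In both cases separable costs produce as many local solutions as arbitrary nondecreasing concave ones. Theorem 3 treats general nondegenerate polytopes and shows that a single budget can place a local solution on every edge.

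The upper bound is related to the theorem of Kovalev (7) that $k$ open convex sets in $R^q$ leave at most $\binom{k-1}{q}$ bounded holes. We borrow the use of the nerve from the treatment of such holes by Aronov, Cheong, Dobbins and Goaoc (1). Counting holes does not count local solutions, since on a box with nondecreasing costs the feasible region is connected. The number $L(n,1)$ is the greatest number of edges of a cube cut by a hyperplane, found by O'Neil (9).

## 2. LOCAL SOLUTIONS AND FACES

We begin with a standard test, a strict form of Theorem 1 of (4). "Inside a face" will mean in its relative interior.

**LEMMA 1.** *A feasible $x$ is a strict local solution if and only if no nonzero feasible direction $d$ of $P$ at $x$ satisfies*

$$cd\ge0,\qquad \nabla g_i(x)d\le 0\quad\text{whenever } g_i(x)=0.\tag{2.1}$$

*Proof*

Given such a $d$, concavity makes $x+\lambda d$ feasible for small $\lambda>0$. Conversely, if feasible points $y\ne x$ with $cy\ge cx$ tend to $x$, any limit point of $(y-x)/\|y-x\|$ satisfies (2.1). ∎

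By compactness of the unit sphere, a strict local solution remains one after a small change in $c$.

Suppose a strict local solution lies inside a face of dimension $j$. The active gradients, restricted to that face, have rank $j$. Otherwise they would all vanish on some direction $d\neq0$ of the face, and $d$ or $-d$ would satisfy (2.1).

Call the solution *regular* if exactly $j$ of the $g_i$ are active. A regular solution survives small $C^1$ changes in the $g_i$. Indeed, the inverse function theorem gives a nearby point inside the same face with the same active constraints, and the test of Lemma 1 still holds there by compactness.

Call a face $G$ *coherent* if some point of $G$ violates every constraint $g_i\le0$ which is violated anywhere on $G$. For $k=1$ every face is coherent.

**THEOREM 1.** *A face $G$ of dimension $j\ge1$ has at most $\binom kj$ strict local solutions inside it. If $G$ is coherent, it has at most $\binom{k-1}{j-1}$.*

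*Proof*

Let $Y$ be a finite set of such solutions, and restrict $c$ and all gradients to the directions of $G$. After a small change in $c$ we may assume that $c\ne0$ and that the values $cy$, $y\in Y$, are distinct.

By Lemma 1 and Farkas' lemma, $c$ is a nonnegative combination of the active gradients at $y$. Choose a linearly independent representation and extend it to a basis of active gradients. This gives a set $S_y$ of exactly $j$ active indices with $c=\sum_{i\in S_y}\gamma_i\nabla g_i(y)$, where the $\gamma_i\geq0$ are not all zero. By concavity,

$$c(z-y)\ \ge\ \sum_{i\in S_y}\gamma_i\,g_i(z)\qquad\text{for all } z\in G.\tag{2.2}$$

If $S_y=S_{y'}$, then (2.2) gives both $cy'\ge cy$ and $cy\ge cy'$. The sets $S_y$ are therefore distinct, which proves the first bound. This much is the familiar argument.

Now let $o\in G$ be the point given by coherence. If $i\in S_y$, then $g_i$ has a zero with nonzero gradient inside $G$, so it is positive somewhere on $G$. Hence $g_i(o)>0$, and (2.2) gives $cy<co$. Let $\pi$ be central projection from $o$ onto

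$$E=\{z\in\operatorname{aff}G: cz=co-1\}.$$

The space $E$ has dimension $j-1$, and $\pi$ carries polytopes in the halfspace $cz<co$ to polytopes.

Regard each $S_y$ as an oriented $(j-1)$-simplex on the vertices $1,\dots,k$, and use reduced homology with rational coefficients. In the full simplex on these vertices, the boundary map on $(j-1)$-chains has rank $\binom{k-1}{j-1}$. If $|Y|$ exceeds this number, there is a nonzero cycle

$$\zeta=\sum_{y\in Y}\alpha_yS_y .$$

Discard the points with $\alpha_y=0$, and let $x$ be the remaining point of greatest objective value. Put

$$T_i=\operatorname{conv}\{y\in Y: i\in S_y\}.$$

By concavity $g_i\ge0$ on $T_i$. Let $\mathcal N$ be the nerve of the polytopes $\pi(T_i)$, that is, the complex of index sets whose polytopes have a common point. It contains every $S_y$.

We claim that $S_x$ is a maximal simplex of $\mathcal N$. Otherwise there are an index $l\notin S_x$ and points $z_i\in T_i$, $i\in S_x\cup\{l\}$, all on one ray from $o$. Let $z$ be the one nearest to $o$. It lies between each $z_i$ and $o$, so $g_i(z)\ge0$, with strict inequality if $z\ne z_i$. By (2.2), $cz\ge cx$. Since $z\in\operatorname{conv}Y$, this forces $z=x$. Every point of $T_l$ has a smaller objective value than $x$, so $z_l\ne z$. Thus $g_l(x)>0$, contrary to feasibility. This proves the claim.

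A boundary has coefficient zero on a maximal simplex. Hence $\zeta$ is not a boundary, and $\tilde H_{j-1}(\mathcal N)\ne0$. The nerve theorem (2) states that the nerve of finitely many convex polytopes is homotopy equivalent to their union. Here the union is a nonempty compact polyhedron in a space of dimension $j-1$, so its reduced homology in that dimension is zero. This is a contradiction. ∎

Let $N_j$ be the number of $j$-dimensional faces of $P$.

**COROLLARY.** *Problem $\mathrm C_k$ has at most $1+\sum_{j\ge1}\binom kjN_j$ strict local solutions. If every face is coherent, it has at most $1+\sum_{j\ge1}\binom{k-1}{j-1}N_j$.*

*Proof*

Only the vertices remain to be accounted for. After a small change we may assume that $c$ is constant on no edge, and we call the direction of increasing $cx$ upward. Every vertex but one is the lower end of some edge. It suffices to show that the bounds for $j=1$ remain valid when the lower end is included.

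Let $y$ be a strict local solution on an edge, other than its upper end. By Lemma 1 some $g_i$ vanishes at $y$ and has a positive upward derivative there. A concave function has at most one such zero, so there are at most $k$ such points $y$. If the edge is coherent, then $o$ lies above each such $y$, and the segment $(y,o]$ is infeasible. There is then at most one. ∎

## 3. SPLITTING ONE BUDGET INTO SEVERAL

We shall replace one budget by $k$ nearby budgets, so that a stationary point inside a $j$-dimensional face splits into $\binom{k-1}{j-1}$ local solutions. The difficulty is to keep the costs separable. The next lemma supplies the pattern, one variable at a time.

**LEMMA 2.** *For every $k\geq 1$ and $q\ge0$ there are functions*

$$H_i(u)=\beta_i+\sum_{r=1}^q h_{ir}(u_r),\qquad i=1,\dots,k,$$

*with each $h_{ir}$ convex and continuously differentiable on $R$, having the following property. For every set $S\subset\{1,\dots,k\}$ with $1\in S$ and $|S|=q+1$ there is a point $u^S\in R^q$ such that*

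(a) *$H_i(u^S)\ge H_1(u^S)$ for all $i$, with equality exactly for $i\in S$;*

(b) *no $\xi\ne0$ satisfies $\nabla H_i(u^S)\xi\ge0$ for all $i\in S$.*

*Proof*

For $q=0$ take $\beta_1=0$ and $\beta_i=1$ for $i>1$.

Suppose the functions are given for $q$. Choose $K\geq 4$ so that all the differences $H_i(u^S)-H_1(u^S)$ are at most $K/4-1$. Write $t_+=\max(t,0)$. For $M>9K$ put

$$h_i(v)=Kv^2-K\left(i+\tfrac12-v\right)_+^2+M(i-v)_+^2 .$$

This function is convex and continuously differentiable. We show that the functions $H_i(u)+h_i(v)$ serve for $q+1$ when $M$ is large.

Let $S$ contain 1 and have $q+2$ elements. Let $l$ be its largest element, and set $S'=S\setminus\{l\}$ and $u=u^{S'}$. We choose $v$ in the interval $(l-\frac14,l)$. There are three kinds of index.

If $i<l$, then $h_i(v)=Kv^2$. The comparison of function $i$ with function 1 is unchanged.

If $i\ge l$, then with $s=i-v$,

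$$h_i(v)-h_1(v)=Ms^2-K\left(s+\tfrac12\right)^2 .$$

For $s\ge\frac14$ this is at least $(M-9K)s^2>0$. So (a) holds strictly for every $i>l$.

For $i=l$ the difference to be considered is

$$H_l(u)-H_1(u)+Ms^2-K\left(s+\tfrac12\right)^2 .$$

It is negative at $s=0$ and positive at $s=\frac14$. Choose $s$ to make it zero, and put $v=l-s$. This establishes (a).

The choice of $K$ gives $Ms^2\ge1$. Therefore

$$h_l'(v)=K(2l+1)-2Ms\le K(2l+1)-2\sqrt M.\tag{3.1}$$

To prove (b), suppose that a direction $(\xi,\eta)$ satisfies

$$\nabla H_i(u)\xi+2Kv\eta\ge0\quad(i\in S'),\qquad \nabla H_l(u)\xi+h_l'(v)\eta\ge0 .$$

If $\eta\le0$, property (b) for $S'$ gives $\xi=0$, and then $\eta=0$. Otherwise we may take $\eta=1$. Then $\nabla H_i(u)\xi\ge-2Kk$ for all $i\in S'$. By (b) for $S'$, these inequalities confine $\xi$ to a bounded set independent of $M$. By (3.1) the remaining inequality fails for large $M$. There are finitely many sets $S$, so one $M$ serves for all. ∎

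We also use an elementary fact about joining curves. Suppose values and slopes are prescribed at the ends of an interval, with

$$\text{left slope}>\text{slope of the chord}>\text{right slope}.\tag{3.2}$$

Then a continuously differentiable concave function fits these data. One need only choose a continuous decreasing derivative with the required end values and integral.

**THEOREM 2.** *Let $g(x)=\sum_l f_l(x_l)-B$, where each $f_l$ is nondecreasing, concave and continuously differentiable on $[0,U]$, with $f_l(0)=0$. Let $\mathcal G$ be a family of faces of $P$, on none of which $c$ is constant. Suppose each $G\in\mathcal G$ has a point $p=p^G$ inside it with $g(p)=0$, and a set $J(G)$ of $\dim G$ indices, such that:*

(i) *for some $\gamma>0$, the linear function $c-\gamma\nabla g(p)$ attains its maximum over $P$ exactly on $G$;*

(ii) *the variables $x_l$, $l\in J(G)$, are affine coordinates on $G$, and for each of them $0<p_l<U$, $f_l$ is strictly concave near $p_l$, and $p_l\ne p_l^{G'}$ for every other $G'\in\mathcal G$;*

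(iii) *for $l\notin J(G)$, either $x_l$ is constant on $G$ or $f_l$ is affine near $p_l$.*

*Then there are $k$ budgets with economies of scale, uniformly as close to $g$ as desired, for which every $G\in\mathcal G$ has at least $\binom{k-1}{\dim G-1}$ strict local solutions inside it. The costs may be taken to be polynomials.*

*Proof*

For $G\in\mathcal G$ and $l\in J(G)$ we alter $f_l$ only on $[p^G_l-\rho,\,p^G_l+\rho]$. By (ii) we may take $\rho$ so small that, for each $l$, these intervals are disjoint and lie in $(0,U)$. We may also arrange that each contains no other $p_l^{G'}$ and that $f_l$ is strictly concave on it. The faces can then be treated separately.

Fix $G$, of dimension $j$, and put $t(x)=\nabla g(p)(x-p)$. By (i), $t=c(x-p)/\gamma$ on $G$, so $t$ is not constant there. Number $J(G)$ as $l_0,\dots,l_{j-1}$ so that

$$t\quad\text{and}\quad u_r=(x_{l_r}-p_{l_r})/\varepsilon,\qquad r=1,\dots,j-1,$$

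are affine coordinates on $G$. Here $0<\varepsilon\le1$.

Apply Lemma 2 with $q=j-1$. For each of its $\binom{k-1}{j-1}$ sets $S$, let $x^S\in\operatorname{aff}G$ have coordinates $u=u^S$ and $t=\varepsilon^2H_1(u^S)$. There is a constant $R_0$, independent of $\varepsilon$, with $\|x^S-p\|<R_0\varepsilon$. In particular $x^S$ is inside $G$ for small $\varepsilon$.

In budget $i$, define the cost of activity $l=l_r$ on the interval $|s-p_l|\le R_0\varepsilon$ by

$$f_{il}(s)=f_l(p_l)+f_l'(p_l)(s-p_l)-\begin{cases}\varepsilon^2\beta_i,& r=0,\\ \varepsilon^2h_{ir}\big((s-p_l)/\varepsilon\big),& r\ge1.\end{cases}$$

This piece is concave. As $\varepsilon\to0$, its values and slopes tend uniformly to $f_l(p_l)$ and $f_l'(p_l)$. By strict concavity of $f_l$, condition (3.2) therefore holds for small $\varepsilon$ on both gaps between this piece and the points $p_l\pm\rho$. Join across the gaps, and keep $f_{il}=f_l$ outside the altered intervals. The resulting costs are concave, nondecreasing and continuously differentiable. They are close to $f_l$ when $\rho$ is small.

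By (iii), for small $\varepsilon$ the new budgets are given on $G$, near $x^S$, by

$$g_i=t-\varepsilon^2H_i(u).\tag{3.3}$$

Property (a) shows that $x^S$ is feasible and that its active set is exactly $S$. In particular the points $x^S$ are distinct.

By (b) and Gordan's theorem there are weights $\theta_i\ge0$, $i\in S$, of sum one, with $\sum\theta_i\nabla H_i(u^S)=0$. Comparing coordinates, and using (iii) for those outside $J(G)$, we obtain the identity in $R^n$

$$\sum_{i\in S}\theta_i\nabla g_i(x^S)=\nabla g(p).$$

Let $d$ be a feasible direction of $P$ at $x^S$ satisfying (2.1). Then $\nabla g(p)d\le0$, so $(c-\gamma\nabla g(p))d\ge0$. By (i), $d$ is a direction of $G$. Write it as $(\tau,\xi)$ in the coordinates $(t,u)$. From (2.1) and (3.3),

$$0\le\tau\le\varepsilon^2\nabla H_i(u^S)\xi\qquad(i\in S).$$

By (b), $\xi=0$, and hence $\tau=0$. Thus $x^S$ is a strict local solution. It is regular because $|S|=j$.

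Finally replace each cost by a Bernstein polynomial of high degree on $[0,U]$. These polynomials converge in $C^1$ and preserve concavity, monotonicity and the value at zero. Add a small positive multiple of $3Us-s^2$. Each cost now has a positive first and a negative second derivative, and the finitely many regular solutions survive. ∎

## 4. THE GREATEST NUMBER OF LOCAL SOLUTIONS

Call $P=\{x\ge0:Ax=b\}$ a *nondegenerate polytope* if it is nonempty and bounded, $A$ has rank $m<n$, and every vertex has exactly $m$ positive coordinates. Every simple polytope takes this form when written in its slack variables.

**THEOREM 3.** *Let $P$ be a nondegenerate polytope and let $c$ be constant on no edge. For every $k\ge1$ there are $k$ budgets with economies of scale for which all faces are coherent and $\mathrm C_k$ has exactly*

$$1+\sum_{j\ge1}\binom{k-1}{j-1}N_j\tag{4.1}$$

*strict local solutions.*

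*Proof*

Choose $\delta>0$ so that, at every vertex, the basic variables exceed $\delta$ whenever the nonbasic ones lie in $[0,\delta]$. Let

$$\varphi(s)=2\sqrt s-s\quad(0\le s\le1),\qquad \varphi(s)=1\quad(s\ge1).$$

Take $f_l(s)=w_l\varphi(s/\delta)$ and $B=m+\frac12$, where $\sum_l|w_l-1|<\frac12$. The infinite slope at zero will be removed below. We write $w(I)=\sum_{l\in I}w_l$.

Let $G$ be any face of positive dimension and $v$ its vertex of least objective value. Let $I$ be the set of basic indices at $v$, and $J=J(G)$ the set of nonbasic indices whose variables do not vanish on all of $G$. On $P$,

$$cx=cv+\sum_{l\notin I}r_lx_l,\qquad\text{with } r_l>0\text{ for }l\in J.$$

For $\lambda>0$ let $p$ be the point inside $G$ with

$$p_l=\delta\,(1+\lambda r_l/w_l)^{-2}\qquad(l\in J).$$

Then $f_l'(p_l)=\lambda r_l/\delta$ for $l\in J$, while $f_l$ is constant near $p_l$ for $l\in I$. As $\lambda$ runs from 0 to $\infty$, $g(p)$ decreases strictly from $w(I)+w(J)-B>0$ to $w(I)-B<0$. Let $\lambda^G$ be the value at which it vanishes, and $p^G$ the corresponding point.

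We next choose $w$ to obtain the distinctness required in (ii). For fixed $\lambda$, $g(p)$ is strictly increasing in each weight indexed by $I\cup J$, and is independent of the other weights. The same is therefore true of $\lambda^G$, which is continuous in $w$. A coincidence $p_l^G=p_l^{G'}$ with $l\in J(G)$ requires $l\in J(G')$ and

$$\lambda^Gr_l^G=\lambda^{G'}r_l^{G'}.$$

Distinct faces have distinct supports $I\cup J$. Hence some weight changes one side of this equation strictly and leaves the other fixed. The equation thus holds only on a closed nowhere dense set of weights. Choose $w$ outside these finitely many sets.

Take $s_0>0$ smaller than all positive coordinates of the points $p^G$. By (3.2), we may replace $f_l$ on $[0,s_0]$ by a concave arc with the same end values, the same slope at $s_0$, and any sufficiently large finite slope $\Lambda$ at zero.

Set $\gamma=\delta/\lambda^G$ and express $c-\gamma\nabla g(p^G)$ in the nonbasic variables at $v$. Its coefficients are zero on $J$ and $r_l-\gamma\Lambda$ elsewhere. For large $\Lambda$ the latter are negative for every $G$, so (i) holds. Conditions (ii) and (iii) have already been arranged.

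Apply Theorem 2, taking the budgets close enough to $g$ for the following two signs to persist. First, $g<0$ at the vertex which maximizes $c$, so this vertex is one more strict local solution. Second, $g>0$ at the point of $G$ with $x_l=\delta$ for $l\in J$, so every face is coherent. There are at least (4.1) solutions, and by the Corollary there are no more. ∎

For $k=1$ there is a strict local solution inside every edge. Hillestad's bound of one per edge is therefore attained on all edges at once.

For general $k$, (4.1) is the exact maximum among problems whose faces are coherent. Since $\binom kj\le k\binom{k-1}{j-1}$, it is within a factor of $k$ of the unrestricted maximum. We do not determine the unrestricted maximum exactly for $k\ge2$, and it can exceed (4.1). For example, maximize $x_1$ on the segment $x_1+x_2=1$, $x\geq 0$, subject to

$$2x_1+2x_2-2+\eta^2-\Big(x_1-\frac{i}{k+1}\Big)^2\le0,\qquad i=1,\dots,k.$$

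For small $\eta>0$ there are $k+1$ strict local solutions. On a box with nondecreasing costs no such gap arises.

For a vertex $v$ of the unit cube, let $|v|$ be its number of ones.

**THEOREM 4.** *Let $P=[0,1]^n$ and $c>0$, and let the concave functions $g_i$ be nondecreasing. Suppose the set $D$ of feasible vertices contains some but not all vertices. Then the number of strict local solutions is at most*

$$\sum_{v\in D}\left[\binom{n-|v|+k-1}{k}-\binom{|v|+k-1}{k}\right].\tag{4.2}$$

*If $D$ has the form $\{v:wv<B\}$ with $w>0$, then (4.2) is attained for some $c>0$ and some $k$ budgets with economies of scale having $D$ as their set of feasible vertices.*

*Proof*

Each face has a coordinatewise least vertex, its bottom, and a greatest, its top. The top violates every constraint which is violated on the face. So all faces are coherent.

Call a face *cut* if its bottom is feasible and its top is not. A face of positive dimension with a strict local solution inside it is cut, since otherwise it is wholly feasible or wholly infeasible. The vertex $(1,\dots,1)$ is infeasible, so a strict local solution at a vertex is the lower end of a cut edge. By Theorem 1 and the proof of the Corollary, we may count at most $\binom{k-1}{j-1}$ solutions for each cut face of dimension $j$.

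A vertex $v$ is the bottom of $\binom{n-|v|}{j}$ faces of dimension $j$ and the top of $\binom{|v|}{j}$. A face with a feasible top has a feasible bottom. Hence the number of cut faces of dimension $j$ is

$$\sum_{v\in D}\left[\binom{n-|v|}{j}-\binom{|v|}{j}\right].$$

The identity $\sum_{j\ge1}\binom{k-1}{j-1}\binom aj=\binom{a+k-1}{k}$ now gives (4.2).

For attainment, lower $B$ slightly so that $B>0$ and no vertex has $wv=B$. Small changes in $w$ then leave $D$ fixed. A cut face with bottom $v$ and free indices $J$ determines the number

$$\frac{B-wv}{w(J)}\in(0,1).$$

Different faces give different rational functions of $w$. To see this, clear denominators in a supposed identity: the terms of degree one determine $J$, and then $v$ is determined. We may thus choose $w$ so that all these numbers are distinct.

Take $c=w$ and $f_l=w_l\varphi$. On each cut face $G$, let $p^G$ have all its free coordinates equal to the number $s\in(0,1)$ with $\varphi(s)=(B-wv)/w(J)$. Then $g(p^G)=0$, and (ii) and (iii) hold with $J(G)=J$.

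Give the costs a large finite slope at zero as before. With $\gamma=1/\varphi'(s)$, the coordinates of $c-\gamma\nabla g(p^G)$ are zero on $J$, positive where $p_l^G=1$, and negative where $p_l^G=0$. This is (i). Theorem 2 supplies $\binom{k-1}{j-1}$ solutions inside every cut face of dimension $j$. Budgets close enough to $g$ have $D$ as their set of feasible vertices. ∎

**COROLLARY.** *For $P=[0,1]^n$, $c>0$ and nondecreasing concave $g_i$, the greatest possible number of strict local solutions is $L(n,k)$, given by (1.1). If no feasible point has a coordinate equal to one, it is $\binom{n+k-1}{k}$. Both numbers are attained by budgets with economies of scale.*

*Proof*

The term of (4.2) belonging to $v$ is positive exactly when $|v|<n/2$. These vertices form a set of the kind for which (4.2) is attained. If all vertices or none are feasible, there is at most one local solution. For the second statement take $D=\{0\}$. ∎

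## 5. AN EXAMPLE

For $n=k=3$, linear and quadratic costs already attain the second bound. Consider

$$\begin{aligned}
\max\ \ &x_1+x_2+x_3\\
\text{s.t.}\ \ &g_1=10x_1+(13x_2-x_2^2)+(13x_3-x_3^2)-52\le0\\
&g_2=(13x_1-x_1^2)+10x_2+(13x_3-x_3^2)-52\le0\\
&g_3=(13x_1-x_1^2)+(13x_2-x_2^2)+10x_3-52\le0\\
&0\le x_1,x_2,x_3\le6 .
\end{aligned}$$

All costs increase on this box, and no upper bound can be reached. There are twenty ways to select three active constraints from the budgets and the nonnegativity conditions. The last Corollary allows only $\binom53=10$ strict local solutions. Table 1 lists ten, up to permutation of the coordinates, with $s=9-\sqrt{55}\approx1.584$.

**Table 1**

| Point | Permutations | $cx$ | $(g_1,g_2,g_3)$ | Combination of active gradients |
|---|---|---|---|---|
| $(5.2,0,0)$ | 3 | $5.2$ | $(0,-11.44,-11.44)$ | $\nabla g_1=(10,13,13)$ |
| $(3,2,0)$ | 6 | $5$ | $(0,-2,0)$ | $2\nabla g_1+\nabla g_3=(27,27,36)$ |
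| $(s,s,s)$ | 1 | $4.751$ | $(0,0,0)$ | $\nabla g_1+\nabla g_2+\nabla g_3=4\sqrt{55}\,(1,1,1)$ |

In each row the three active constraints have linearly independent gradients, and the last column shows that all three multipliers are positive. By Lemma 1 these points are strict local solutions, so the list is complete. Each axis holds one, each coordinate plane two more, and the interior one. These are the numbers $\binom{2}{j-1}$ of Theorem 1.
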